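\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\E}{{\bf E}}
\newcommand{\PP}{{\bf P}}
\newcommand{\st}[1]{\par\vspace{3mm}\noindent{\bf #1}\ }

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
{\bf THE EXACT LOSS IN THE MULTIVARIATE CHERNOFF BOUND\\[3mm]
FOR GAUSSIAN VECTORS\\[3mm]
AND A WEIGHTED ZONE THEOREM}\\[6mm]
{\sc Abstract.}
\end{center}

Ostrovsky and Sirota bound the largest orthant tail of a random vector in $R^d$ by
means of its natural function. We prove that for centered Gaussian vectors the true
tail exponent exceeds theirs by a factor of at most $(d\sin^2(\pi/2d))^{-2}$, and
that this factor is attained for every $d\ge2$. The same constant is best possible
for i.i.d.\ sums in the moderate deviation range, under Cram\'er's condition and with
invertible covariance. The proof extends the zone theorem of Jiang and Polyanskii to
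all even concave non-negative weights. It also gives the exact worst ratio,
$1/(2\sin^2(\pi/2d))$, of the semidefinite relaxation of norm minimization under $d$
real concave quadratic constraints of rank one.

\vspace{3mm}

{\it Key words and phrases:} random vector, natural function, orthant tail,
Chernoff's estimate, Young--Fenchel transform, upper and lower estimates, exact
constant, plank, zone, spherical cap, minimax, moderate deviations.

\vspace{3mm}

{\it Mathematics Subject Classification (2020):} primary 60E15, 52C17; secondary
60F10, 60G15, 90C22.

\section{Introduction. Earlier results.}

Let $\xi=(\xi(1),\ldots,\xi(d))$, $d\ge2$, be a centered random vector. Ostrovsky and
Sirota \cite{OS} build their spaces $B(\phi)$ on the {\it tail function} and the
{\it natural function}
\[
U(\xi,x)=\max_{\epsilon}\PP\bigl(\epsilon_j\xi(j)>x_j\ \mbox{for all }j\bigr),\qquad
\phi_\xi(\lambda)=\max_\epsilon\ln\E\exp\sum_j\epsilon_j\lambda_j\xi(j).
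\]
Here $x_j\ge0$, and $\epsilon$ runs over $\{-1,1\}^d$. We recall three known facts.

\st{1.} The multivariate Chernoff estimate \cite[Proposition 6.1]{OS} gives
\[
U(\xi,x)\le\exp(-\phi_\xi^*(x)),\qquad
\phi^*(x)=\sup_\lambda\,[(\lambda,x)-\phi(\lambda)]. \tag{1.1}
\]
The natural function is the least $\phi$ for which $\xi$ lies in the unit ball of
$B(\phi)$, so (1.1) is the best estimate of this form in that theory. It is applied
to sums in \cite[Section 8]{OS}, where the accompanying lower bound contains an
unspecified constant depending on the covariance. See also \cite{KOS}.

\st{2.} A {\it zone} of half-width $\alpha$ with unit axis $u$ is the set of unit
vectors $z$ with $|(z,u)|\le\sin\alpha$. Jiang and Polyanskii \cite[Theorem 1]{JP}
proved a conjecture of Fejes T\'oth: if zones of half-widths $\alpha_j$ cover the
sphere, then
\[
\sum_j\alpha_j\ge\pi/2. \tag{1.2}
\]
Equality holds exactly when the axes lie in one plane and, in cyclic order,
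consecutive axes form the angles $\alpha_j+\alpha_{j+1}$. Other proofs and extensions
are in \cite{OM,Po,GKP}. A link between zones and the minimum of $|\xi(j)|$ for
Gaussian vectors is used by Kunisky \cite{Ku}.

\st{3.} Luo, Sidiropoulos, Tseng and Zhang \cite{LSTZ} compared the real problem
\[
\min\{|z|^2:\ (z,v_j)^2\ge1,\ j=1,\ldots,d\} \tag{1.3}
\]
with its semidefinite relaxation. They placed the worst ratio of the two values
between $2d^2/\pi^2$ and $27d^2/\pi$; their upper bound allows constraints of any
rank. Their lower example is a regular fan of lines in the plane.

\vspace{3mm}

{\bf Our aim is to find exactly how far the exponent in (1.1) can be improved for
Gaussian vectors, and for sums in the moderate deviation range.}

\vspace{3mm}

Put
\[
\theta=\frac{\pi}{2d},\qquad K_d=\frac1{d^2\sin^4\theta},\qquad
L_d=\frac1{2\sin^2\theta}. \tag{1.4}
\]
Thus $K_2=1$, $K_3=16/9$ and $K_d\sim16d^2/\pi^4$. For every centered Gaussian vector
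with positive coordinate variances and every $x$ with positive coordinates we prove
\[
\tfrac12\exp\Bigl\{-K_d\bigl(\sqrt{\phi_\xi^*(x)}+d\bigr)^2\Bigr\}
\le U(\xi,x)\le\exp(-\phi_\xi^*(x)).
\]
For the regular fan, $-\ln U(\xi,x)\sim K_d\,\phi_\xi^*(x)$ along the diagonal, so
$K_d$ cannot be decreased. We also show that the worst ratio in (1.3) is exactly
$L_d$.

The order $d^2$ of these constants already follows from facts 2 and 3. Indeed, (1.2)
bounds both losses by $1/\sin^2\theta$, which is $2L_d$ and asymptotically
$(\pi^2/4)K_d$. The exact values require a form of (1.2) that takes the positions of
the zones into account. This is Theorem 3.1, which we have not found in the
literature. One special case says that every covering satisfies
\[
\sum_j\alpha_j-\frac\pi2\ \ge\
\max_\epsilon\Bigl|\sum_j\epsilon_j\sin\alpha_j\,u_j\Bigr|-1 .
\]

Section 2 fixes the notation. In Section 3 we prove the weighted zone theorem, and in
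Section 4 we derive two minimax inequalities from it. Sections 5 and 6 apply them to
Gaussian vectors and to sums. Section 7 treats (1.3) and states what is left open.

\section{Notations. Definitions and conventions.}

We write $S$ for the unit sphere of $R^m$, $m\ge2$, and $\angle(u,v)\in[0,\pi]$ for
the distance on it. Further, $t_+=\max(t,0)$, and $x>0$ means that all $x_j$ are
positive.

\st{Definition 2.1.} A {\it cap} is a pair $C=(u,\alpha)$ with center $u\in S$ and
radius $\alpha\in(0,\pi/2]$. Its {\it vector} and its {\it zone} are
\[
w(C)=\sin\alpha\cdot u,\qquad Z(C)=\{z\in S:\ |(z,u)|\le\sin\alpha\}.
\]
We put $-C=(-u,\alpha)$. We write $C\subset C'=(u',\alpha')$ if
$\angle(u,u')\le\alpha'-\alpha$. By the triangle inequality this relation is
transitive and implies $Z(C)\subset Z(C')$.

\st{Definition 2.2.} A {\it diameter} of $C$ is an arc
$\gamma(t)=u\cos t+e\sin t$, $|t|\le\alpha$, where $e\in S$ and $e\perp u$. For
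every diameter,
\[
w(C)=\frac12\int\gamma(t)\,dt. \tag{2.1}
\]
Fix a {\it pole} $y\in S$. A diameter is a {\it meridian} if its plane contains $y$.

\st{Definition 2.3.} A {\it weight} is a continuous even concave function
$g:[-1,1]\to[0,\infty)$. The {\it mass} of $C=(u,\alpha)$ is
\[
M(C)=\int_{\rho-\alpha}^{\rho+\alpha}g(\cos t)\,dt,\qquad\rho=\angle(u,y).
\]
Equivalently, $M(C)=\int g\bigl((y,\gamma(t))\bigr)dt$ for a meridian $\gamma$. We
have $M(-C)=M(C)$, and every cap of radius $\pi/2$ has the mass
\[
M_0=\int_0^\pi g(\cos t)\,dt .
\]

\st{Definition 2.4.} A finite family of caps with radii $\alpha_i$ and vectors $w_i$
is {\it sparse} if $\sum_i\alpha_i\le\pi/2$ and
\[
\Bigl|\sum_{i\in I}\epsilon_iw_i\Bigr|\le\sin\Bigl(\sum_{i\in I}\alpha_i\Bigr)
\tag{2.2}
\]
for every subfamily $I$ and all signs $\epsilon_i$.

\section{Coverings of the sphere. The weighted zone theorem.}

Statement of problem: given a pole and a weight, find the least total mass of caps
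whose zones cover $S$.

The idea of merging caps when (2.2) fails is due to Jiang and Polyanskii \cite{JP},
who were inspired by Goodman and Goodman \cite{GG}. The inclusion in Lemma 3.2(b) is
a case of their Lemma 4. To control the mass, we let the caps grow gradually and merge
them only when (2.2) becomes an equality.

\st{Lemma 3.1.} {\it Let $\gamma_i$ be diameters of the caps of a sparse family. Let
$\chi_i$ be step functions on them with values $0,\pm1$, and put
$2s=\sum_i\int|\chi_i|$. Then}
\[
\Bigl|\frac12\sum_i\int\chi_i\gamma_i\Bigr|\le\sin s .
\]

\st{Proof.} A point cuts a diameter into two arcs, which are diameters of two smaller
caps. By (2.1) and induction, it suffices to prove that the family stays sparse when
one cap is replaced by these two.

Let this cap have radius $\alpha$, vector $w$ and diameter $\gamma$. Let $v$ be a
signed sum of the vectors of some other caps, of total radius $A$. Then
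\[
|v|\le\sin A,\qquad|v\pm w|\le\sin(A+\alpha),\qquad A+\alpha\le\pi/2 .
\]
Extend $\gamma$ to all real arguments and put
$p(t)=\frac12\int_{-\alpha}^{2t-\alpha}\gamma$. The two new caps have radii $t$ and
$\alpha-t$ and vectors $p(t)$ and $w-p(t)$, for some $t\in(0,\alpha)$. We may replace
$v$ by $-v$ and reverse $\gamma$. It is therefore enough to show that the functions
\[
F_1(t)=|v+p(t)|^2-\sin^2(A+t),\qquad
F_2(t)=|v-w+2p(t)|^2-\sin^2(A+\alpha)
\]
are non-positive on $(0,\alpha)$.

If $A=0$, then $v=0$ and $F_1=0$. Also $F_2\le0$, because the two new vectors form
the angle $\alpha\le\pi/2$, so their difference is no longer than their sum.

Let $A>0$, so that $\alpha<\pi/2$. The point $2p(t)$ moves uniformly on a circle of
radius $1$, with period $\pi$. Hence both functions have the form
$c_0+c_1\cos2t+c_2\sin2t$. Both are non-positive at $0$ and at $\alpha$. Suppose that
one of them is positive somewhere in $(0,\alpha)$. Then it has two distinct zeros in
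$[0,\alpha]$. It has at most two zeros per period, counting multiplicity, so it is
negative on the whole interval $(\alpha-\pi,0)$.

This is impossible for $F_1$, since $F_1(-A)\ge0$. It is also impossible for $F_2$:
the interval is longer than $\pi/2$, and the parallelogram identity gives
\[
F_2(t)+F_2(t+\pi/2)\ge2-2\sin^2(A+\alpha)\ge0. \qquad\Box
\]

\st{Lemma 3.2.} {\it Let the caps $C_i$ form a sparse family of total radius
$\alpha$.

(a) If $\alpha=\pi/2$, then $\sum_iM(C_i)\ge M_0$.

(b) If $w=\sum_iw(C_i)$ has length $\sin\alpha$, then the cap $C=(w/|w|,\alpha)$
contains every $C_i$, and $\sum_iM(C_i)\ge M(C)$.}

\st{Proof.} Choose meridians $\gamma_i$ of the caps $C_i$. Every weight is a uniform
limit of functions $c-\sum_kc_k(|t|-a_k)_+$ with $c_k,a_k\ge0$. The constant
contributes equally to the two sides of each inequality. So it suffices to prove the
opposite inequalities with $(|t|-a)_+$, $a\ge0$, in place of $g(t)$.

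(a) Let $\chi_i$ be the sign of $(y,\gamma_i)$ where $|(y,\gamma_i)|>a$, and zero
elsewhere. Lemma 3.1 gives, with $s\le\pi/2$,
\[
\sum_i\int\bigl(|(y,\gamma_i)|-a\bigr)_+\le2\sin s-2as
=\int_{-s}^s(\cos t-a)\,dt\le\int_0^\pi(|\cos t|-a)_+\,dt .
\]

(b) Put $u=w/|w|$. The identity
\[
\sin^2(\alpha-s)=\sin^2\alpha+\sin^2s-2\sin\alpha\sin s\cos(\alpha-s)
\]
shows that, for $0<s\le\alpha$ and $v\in S$,
\[
|w-\sin s\cdot v|\le\sin(\alpha-s)\quad\Longrightarrow\quad
\angle(v,u)\le\alpha-s. \tag{3.1}
\]
Apply (2.2) to all the caps except $C_i$. Then (3.1) gives $C_i\subset C$.

Let $\gamma$ be a meridian of $C$. We have $(|t|-a)_+=(t-a)_++(-t-a)_+$, and the
poles $y$ and $-y$ have the same meridians. It remains to prove
\[
\sum_i\int\bigl((y,\gamma_i)-a\bigr)_+\le\int\bigl((y,\gamma)-a\bigr)_+ . \tag{3.2}
\]
Let $\chi_i$ be the indicator of the set $\{(y,\gamma_i)>a\}$, and put
\[
2s=\sum_i\int\chi_i,\qquad p=\frac12\sum_i\int\chi_i\gamma_i .
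\]
The left side of (3.2) is $2(y,p)-2as$. So it is enough to find a set
$E\subset[-\alpha,\alpha]$ of length $2s$ with
\[
(y,p)\le\frac12\int_E(y,\gamma). \tag{3.3}
\]
This is trivial for $s=0$ and $s=\alpha$. Otherwise, apply Lemma 3.1 to $\chi_i$ and
to $1-\chi_i$. The plane $\Pi$ of $\gamma$ contains $y$ and $w$, so the projection of
$p$ on $\Pi$ lies in the lens
\[
\{q\in\Pi:\ |q|\le\sin s,\ |w-q|\le\sin(\alpha-s)\}.
\]
Let $q$ be a boundary point of the lens at which $(y,q)$ is maximal. Then
$(y,p)\le(y,q)$.

If $|q|=\sin s$, then by (3.1) the arc of length $2s$ with midpoint $q/|q|$ lies in
$\gamma$. Take it as $E$. If $|w-q|=\sin(\alpha-s)$, the same argument finds an arc
in $\gamma$ of length $2(\alpha-s)$ with vector $w-q$. Take its complement as $E$. In
both cases $q=\frac12\int_E\gamma$, and (3.3) follows. $\Box$

\st{Lemma 3.3.} {\it Let $B=(u,\beta)\subset C=(v,\alpha)$ with $\alpha<\pi/2$, and
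put $B_t=(u,\beta+t)$. For small $t>0$ there are caps $C_t$ containing both $C$ and
$B_t$, such that $C_t\to C$ as $t\to0$ and}
\[
M(C_t)-M(C)\le M(B_t)-M(B).
\]

\st{Proof.} If $\angle(u,v)<\alpha-\beta$, take $C_t=C$. If $B=C$, take $C_t=B_t$.
There remains the case $\angle(u,v)=\alpha-\beta>0$.

Move $v$ towards $u$ along the great circle with speed $1/2$, and call the moving
point $v_t$. Put $a=\alpha+t/2$, $b=\beta+t$ and $C_t=(v_t,a)$. Then $C\subset C_t$.
Also $\angle(u,v_t)=a-b$, so $B_t\subset C_t$. These two caps touch at the point
\[
P=v_t\cos a+2\dot v_t\sin a,\qquad\angle(P,u)=b .
\]

Write $f(s)=g(\cos s)$. Since $g$ is even and concave, $f(s)$ is a non-increasing
function of the distance from $s$ to $\pi/2+\pi{\mathbb Z}$. Put $\rho=\angle(u,y)$
and $r=r(t)=\angle(v_t,y)$. The function $r$ is Lipschitz, with $|\dot r|\le1/2$. For
almost all $t$,
\[
\frac{d}{dt}M(B_t)=f(\rho+b)+f(\rho-b),
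\]
\[
D:=\frac{d}{dt}M(C_t)=(\tfrac12+\dot r)f(r+a)+(\tfrac12-\dot r)f(r-a).
\]
As $f\ge0$, it suffices to show that $D\le\max_\pm f(\rho\pm b)$.

Suppose first that $\pi/2\notin[\rho-b,\rho+b]$. From $(y,\dot v_t)=-\dot r\sin r$
we get
\[
(y,P)=(\tfrac12+\dot r)\cos(r+a)+(\tfrac12-\dot r)\cos(r-a).
\]
By concavity, $D\le g((y,P))=f(\angle(y,P))$. The number $\angle(y,P)$ lies in
$[0,\pi]\cap[\rho-b,\rho+b]$. On this set $f$ is largest at the endpoint $\rho\pm b$
nearest to $\pi/2$, as required.

Suppose now that $\pi/2\in[\rho-b,\rho+b]$, and let $h$ be its distance to the nearer
endpoint. Since $|r-\rho|\le a-b$, the interval $[r-a,r+a]$ contains
$[\pi/2-h,\pi/2+h]$. Its length is at most $\pi$, so both its endpoints are at
distance at least $h$ from $\pi/2+\pi{\mathbb Z}$. Hence
$D\le f(\pi/2+h)\le\max_\pm f(\rho\pm b)$. $\Box$

\st{Theorem 3.1.} {\it Let finitely many zones with axes $u_j$ and half-widths
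$\alpha_j\in(0,\pi/2]$ cover $S$. Let $g:[-1,1]\to[0,\infty)$ be continuous, even and
concave. Then for every $y\in S$, with $\rho_j=\angle(u_j,y)$,}
\[
\sum_j\int_{\rho_j-\alpha_j}^{\rho_j+\alpha_j}g(\cos t)\,dt\ \ge\
\int_0^\pi g(\cos t)\,dt. \tag{3.4}
\]

\st{Proof.} Of two zones with parallel axes we may discard the narrower one. So let
there be $k$ zones, with pairwise non-parallel axes. Then
$|\sum_{j\in I}\epsilon_ju_j|<|I|$ whenever $|I|\ge2$. Consequently the caps
$(u_j,\eta)$ form a sparse family for some small $\eta\in(0,\min_j\alpha_j]$.

A {\it state} consists of caps $B_j=(u_j,\beta_j)$ with $\eta\le\beta_j\le\alpha_j$
and a sparse family ${\cal F}$ of at most $k$ caps of radii at least $\eta$, such
that:

(i) each $B_j$ is contained in $C$ or in $-C$ for some $C\in{\cal F}$;

(ii) $\sum_{C\in{\cal F}}M(C)\le\sum_jM(B_j)$.

\noindent The choice $\beta_j=\eta$, ${\cal F}=\{B_j\}$ is a state. All the
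conditions are closed, so the states with a given number of caps form a compact set.
Take a state with the largest $\sum_j\beta_j$ and, among those, with the fewest caps
in ${\cal F}$.

If the total radius of ${\cal F}$ is $\pi/2$, then (3.4) follows from Lemma 3.2(a),
(ii) and $g\ge0$. Suppose that it is less than $\pi/2$.

First, (2.2) is strict for every subfamily of ${\cal F}$ with at least two members.
Otherwise we replace some caps $C$ by $-C$ and merge this subfamily into one cap by
Lemma 3.2(b). Every signed sum of the new family is a signed sum of the old one, with
the same total radius. So the new family is sparse, and we get a state with fewer
caps.

It follows that ${\cal F}$ stays sparse under a small change of one cap. If
$\beta_j<\alpha_j$ for some $j$, Lemma 3.3 now gives a state with a larger $\beta_j$.
Hence $\beta_j=\alpha_j$ for all $j$. By (i), the zones of ${\cal F}$ cover $S$.

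We finish with Bang's argument \cite{Bang} in the form of Bogn\'ar \cite{Bo}. Let
$W=\sum_i\epsilon_iw_i$ be a longest signed sum of all the vectors of ${\cal F}$.
From $|W|\ge|W-2\epsilon_iw_i|$ we get $|(W,w_i)|\ge|w_i|^2$ for all $i$. By (2.2),
$0<|W|<1$. So $W/|W|$ lies in no zone of ${\cal F}$, a contradiction. $\Box$

\st{Corollary 3.1.} {\it For such a covering put $\Delta=\sum_j\alpha_j-\pi/2$. Then
$\Delta\ge0$, and for every $y\in S$}
\[
\sum_j\sin\alpha_j\,|(u_j,y)|\le1+\Delta, \tag{3.5}
\]
\[
\sum_j\sin2\alpha_j\,(u_j,y)^2\le\frac12\sum_j\sin2\alpha_j+\Delta. \tag{3.6}
\]

\st{Proof.} The weight $g=1$ gives $\Delta\ge0$. For $g(t)=1-|t|$ we have
$M_0=\pi-2$, and $M(C)\le2\alpha-2\sin\alpha\,|(u,y)|$ by (2.1). For $g(t)=1-t^2$ we
have $M_0=\pi/2$ and $M(C)=\alpha+\frac12\sin2\alpha-\sin2\alpha\,(u,y)^2$. $\Box$

\st{Remark 3.1.} Inequality (3.4) is exact for every weight. Take any equality case
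of (1.2) and any $y$ in the plane of the axes. Then the left side is the integral of
$g(\cos t)$ over one period.

\section{Two minimax inequalities.}

Let $v_1,\ldots,v_d\in R^m$ be non-zero. For $p=1,2$ put
\[
\delta=\max_{z\in S}\min_j|(z,v_j)|,\qquad
R_p=\min_\ell\max_{z\in S}\Bigl(\sum_j\ell_j|(z,v_j)|^p\Bigr)^{1/p},
\]
where $\ell_j\ge0$ and $\sum_j\ell_j=1$. Clearly
\[
0<\delta\le R_1\le R_2\le\min_j|v_j|,\qquad
R_1=\min_\ell\max_\epsilon\Bigl|\sum_j\epsilon_j\ell_jv_j\Bigr|. \tag{4.1}
\]
Statement of problem: find the largest values of $R_1/\delta$ and $R_2/\delta$.

\st{Definition 4.1.} The vectors form a {\it regular fan} if they have equal lengths,
lie in one plane, and their lines divide this plane into $2d$ equal angles.

\st{Theorem 4.1.} {\it For all $d\ge2$ and $m\ge2$,
\[
R_1^2\le K_d\,\delta^2,\qquad R_2^2\le L_d\,\delta^2. \tag{4.2}
\]
A regular fan gives equality in both inequalities. If $d\ge3$, no other system gives
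equality in either.}

\st{Proof.} Let $d=2$, so that $K_d=L_d=1$. We may work in a plane containing $v_1$
and $v_2$. As $z$ runs over its unit circle, the point $((z,v_1)^2,(z,v_2)^2)$ runs
over an ellipse, possibly degenerate. On the convex hull of this curve, the smaller of
the two coordinates attains its maximum on the curve itself. The minimax theorem gives
$R_2=\delta$, and so $R_1=\delta$.

Let $d\ge3$, and normalize so that $\delta=1$. By (4.1) we can write
$v_j=u_j/\sin\alpha_j$ with $u_j\in S$ and $\alpha_j\in(0,\pi/2]$. The corresponding
zones cover $S$, so Corollary 3.1 applies with $\Delta=\sum_j(\alpha_j-\theta)\ge0$.

{\it The first inequality.} Put $c=d\sin^2\theta=K_d^{-1/2}$. If $\sin\alpha_j>c$
for some $j$, then $R_1<1/c$ by (4.1). Otherwise, for all $j$,
\[
\sin\alpha_j\le c\le\frac{\pi^2}{4d}<\frac{\sqrt3}2\le\cos\theta,
\]
so $\alpha_j<\pi/2-\theta$. On $(0,\pi/2-\theta)$ the difference
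$\sin2\alpha-\sin2\theta$ has the sign of $\alpha-\theta$. Therefore
\[
\sin^2\alpha_j\ge\sin^2\theta+(\alpha_j-\theta)\sin2\theta. \tag{4.3}
\]
Moreover $\sin2\theta\ge c$, since $\tan\theta\le4\theta/\pi=2/d$. Summation of (4.3)
gives $\sum_j\sin^2\alpha_j\ge c(1+\Delta)$. Take $\ell_j$ proportional to
$\sin^2\alpha_j$. By (3.5),
\[
R_1\le\frac{1+\Delta}{\sum_j\sin^2\alpha_j}\le\frac1c .
\]

{\it The second inequality.} Put $\tau=\sin^2\theta\le1/4$. If
$\sin^2\alpha_j>2\tau$ for some $j$, then $R_2^2<L_d$ by (4.1). Otherwise consider
\[
H(\alpha)=\frac12\sin2\alpha\,\Bigl(\frac{\sin^2\alpha}\tau-1\Bigr).
\]
We have $H(\theta)=0$ and, with $s=\sin^2\alpha$,
\[
H'(\alpha)-2\cos^2\theta=\tau^{-1}(s-\tau)(3-2\tau-4s).
\]
The last factor is positive for $s\le2\tau$. Hence
\[
H(\alpha_j)\ge2\cos^2\theta\,(\alpha_j-\theta), \tag{4.4}
\]
and $\sum_jH(\alpha_j)\ge2\Delta\cos^2\theta\ge\Delta$. So the right side of (3.6) is
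at most $L_d\sum_j\sin2\alpha_j\sin^2\alpha_j$. Taking $\ell_j$ proportional to
$\sin2\alpha_j\sin^2\alpha_j$, we get $R_2^2\le L_d$.

{\it Equality.} For $d\ge3$, equality in either part of (4.2) forces equality in
(4.3) or (4.4), respectively, for all $j$. Then all $\alpha_j=\theta$, and the
equality case of (1.2) shows that the system is a regular fan.

Conversely, take a regular fan of unit vectors, $d\ge2$. In its plane, the lines
orthogonal to the $v_j$ form $2d$ angles of size $2\theta$. So $\delta=\sin\theta$.
For each $j$, the average of $|(z,v_j)|$ over the unit bisectors $z$ of these angles
is
\[
\frac1d\sum_{k=1}^d\sin\bigl((2k-1)\theta\bigr)=\frac1{d\sin\theta}.
\]
The average of $(z,v_j)^2$ over the unit circle is $1/2$. Thus
$R_1\ge1/(d\sin\theta)$ and $R_2^2\ge1/2$, which gives equality in (4.2). $\Box$

\section{Tails of Gaussian vectors.}

Let $\xi$ be a centered Gaussian vector in $R^d$ with covariance $Q$. The matrix $Q$
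may be singular, but we assume $\sigma_j=\sqrt{Q_{jj}}>0$ for all $j$. In
distribution, $\xi(j)=(\zeta,q_j)$, where $\zeta$ is a standard Gaussian vector in
$R^d$ and $(q_i,q_j)=Q_{ij}$. The natural function is
\[
\phi_\xi(\lambda)=\phi_Q(\lambda):=
\frac12\max_\epsilon\Bigl|\sum_j\epsilon_j\lambda_jq_j\Bigr|^2 .
\]

\st{Definition 5.1.} Put
\[
J_Q(x)=\min\bigl\{|z|^2/2:\ |(z,q_j)|\ge|x_j|\mbox{ for all }j\bigr\},
\]
\[
\psi_Q(x)=\sup\bigl\{(B^{-1}x,x)/2:\ B\mbox{ diagonal},\ B-Q
\mbox{ positive semidefinite}\bigr\}.
\]
Thus $\psi_Q$ is the best Chernoff exponent obtained by regarding $\xi$ as
subgaussian relative to a diagonal matrix, in the sense of \cite[Remark 3.1]{OS}.

\st{A. Upper estimate and the true exponent.}

\vspace{2mm}

The next statement is standard. We include the proof because we need its
non-asymptotic form.

\st{Proposition 5.1.} {\it For $x>0$ and $t>0$,
\[
\PP(|\zeta|<t)\,e^{-J_Q(x+t\sigma)}\le U(\xi,x)\le e^{-J_Q(x)}. \tag{5.1}
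\]
In particular, $-r^{-2}\ln U(\xi,rx)\to J_Q(x)$ as $r\to\infty$.}

\st{Proof.} Each set $\{z:\ \epsilon_j(z,q_j)>x_j\mbox{ for all }j\}$ is convex and
misses the open ball of radius $\sqrt{2J_Q(x)}$ about the origin. So it lies in a
half-space at this distance from the origin. This gives the upper bound.

Let $z_0$ be a minimizer for $J_Q(x+t\sigma)$. The open ball of radius $t$ about
$z_0$ lies in one of these sets. By symmetry, its Gaussian measure is
\[
e^{-|z_0|^2/2}\,\E\bigl[\cosh(\zeta,z_0);\ |\zeta|<t\bigr]
\ge e^{-|z_0|^2/2}\,\PP(|\zeta|<t).
\]
Finally, $J_Q(rx)=r^2J_Q(x)$ and $J_Q(rx+\sigma)\le(r+\max_j\sigma_j/x_j)^2J_Q(x)$.
This gives the limit. $\Box$

\st{B. Lower estimate.}

\st{Theorem 5.1.} {\it For every such Gaussian vector, $d\ge2$, and every $x>0$,
\[
\phi_\xi^*(x)\le J_Q(x)\le K_d\,\phi_\xi^*(x),\qquad
\psi_Q(x)\le J_Q(x)\le L_d\,\psi_Q(x), \tag{5.2}
\]
\[
U(\xi,x)\ge\tfrac12\exp\Bigl\{-K_d\bigl(\sqrt{\phi_\xi^*(x)}+d\bigr)^2\Bigr\}.
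\tag{5.3}
\]
The constants $K_d$ and $L_d$ cannot be decreased, even if $Q$ is required to be
invertible.}

\st{Proof.} Put $v_j=q_j/x_j$. We claim that
\[
J_Q(x)=\frac1{2\delta^2},\qquad\phi_\xi^*(x)=\frac1{2R_1^2},\qquad
\psi_Q(x)=\frac1{2R_2^2}. \tag{5.4}
\]
The first equality follows by homogeneity.

For the second, it suffices to take $\lambda_j\ge0$ in the definition of
$\phi_\xi^*$. Write $\lambda_jx_j=t\ell_j$ with $\sum_j\ell_j=1$. Then
\[
(\lambda,x)-\phi_\xi(\lambda)
=t-\frac{t^2}2\max_\epsilon\Bigl|\sum_j\epsilon_j\ell_jv_j\Bigr|^2 .
\]
Maximize over $t$ and $\ell$, and use (4.1).

For the third, let $B$ have diagonal entries $b_j>0$. The matrix $B-Q$ is positive
semidefinite exactly when the Gram matrix of the vectors $q_j/\sqrt{b_j}$ has norm at
most $1$. This means $\sum_j(x_j^2/b_j)(z,v_j)^2\le1$ for all $z\in S$. Under this
condition the supremum of $\sum_jx_j^2/b_j$ is $R_2^{-2}$.

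Now (5.2) follows from (5.4), (4.1) and Theorem 4.1.

The function $\sqrt{\phi_\xi}$ is a norm, hence so is $\sqrt{\phi_\xi^*}$. Averaging
over the signs gives $\phi_\xi(\lambda)\ge\frac12\sum_j\sigma_j^2\lambda_j^2$, so
$\phi_\xi^*(\sigma)\le d/2$. Therefore
\[
J_Q(x+\sqrt{2d}\,\sigma)\le K_d\,\phi_\xi^*(x+\sqrt{2d}\,\sigma)
\le K_d\bigl(\sqrt{\phi_\xi^*(x)}+d\bigr)^2 .
\]
Since $\PP(|\zeta|^2<2d)\ge1/2$, inequality (5.1) gives (5.3).

A regular fan gives equality in the upper bounds of (5.2). The numbers $\delta$,
$R_1$ and $R_2$ are continuous in the vectors $v_j$, and the fan is a limit of
linearly independent systems in $R^d$. So the constants in (5.2) are best possible for
invertible $Q$ too. By Proposition 5.1, the same holds for $K_d$ in (5.3). $\Box$

\st{Example 5.1.} Let $\zeta_1,\zeta_2$ be independent standard normal variables, and
\[
\xi(j)=\zeta_1\cos(\pi j/d)+\zeta_2\sin(\pi j/d),\qquad x=(r,\ldots,r).
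\]
Then
\[
\psi_Q(x)=r^2,\qquad\phi_\xi^*(x)=\frac{d^2\sin^2\theta}2\,r^2\le\frac{\pi^2}8\,r^2,
\qquad-\ln U(\xi,x)\sim\frac{r^2}{2\sin^2\theta}\quad(r\to\infty).
\]
The exponent in (1.1) stays bounded as $d$ grows, while the true exponent $J_Q(x)$
grows like $2d^2r^2/\pi^2$.

\section{Bounds for sums of independent vectors.}

Let $\xi$ be a centered vector in $R^d$, not necessarily Gaussian, with invertible
covariance $Q$. Assume Cram\'er's condition: $\E e^{(\lambda,\xi)}$ is finite near
$\lambda=0$. Let $\xi_i$ be independent copies of $\xi$, and put
\[
S(n)=n^{-1/2}\sum_{i=1}^n\xi_i,\qquad
\phi_n(\lambda)=n\phi_\xi(\lambda/\sqrt n),\qquad\overline\phi=\sup_n\phi_n .
\]
Proposition 8.1 of \cite{OS} bounds $U(S(n),x)$ by $\exp(-\phi_n^*(x))$, and its
supremum over $n$ by $\exp(-\overline\phi^{\,*}(x))$. Statement of problem: find the
loss in these exponents.

\st{Theorem 6.1.} {\it Let $x>0$, $r_n\to\infty$ and $r_n/\sqrt n\to0$. Then
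\[
\lim_{n\to\infty}\frac{-\ln U(S(n),r_nx)}{\phi_n^*(r_nx)}
=\frac{J_Q(x)}{\phi_Q^*(x)}\in[1,K_d].
\]
The supremum of this limit over the admissible laws of $\xi$ is $K_d$, already among
bounded vectors.}

\st{Proof.} By the moderate deviation theorem \cite[Theorem 3.7.1]{DZ}, the vectors
$S(n)/r_n$ satisfy the large deviation principle with speed $r_n^2$ and rate function
$(Q^{-1}y,y)/2$. This function has the infimum $J_Q(x)$ both on the open set
$\{y:\ |y_j|>x_j\mbox{ for all }j\}$ and on its closure. The probability of this set
lies between $U(S(n),r_nx)$ and $2^dU(S(n),r_nx)$. So the numerator is asymptotic to
$r_n^2J_Q(x)$.

Put $s_n=r_n/\sqrt n$ and $h_n(\lambda)=s_n^{-2}\phi_\xi(s_n\lambda)$. Then
$\phi_n^*(r_nx)=r_n^2h_n^*(x)$. By Taylor's formula, $h_n\to\phi_Q$ uniformly on
bounded sets. Choose a sphere about the origin on which
$(\lambda,x)-\phi_Q(\lambda)\le-1$. For large $n$, the concave function
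$(\lambda,x)-h_n(\lambda)$ is negative on this sphere and zero at the origin. Its
supremum is therefore attained inside the sphere, and $h_n^*(x)\to\phi_Q^*(x)$.

It remains to apply Theorem 5.1. Every $Q$ is the covariance of a bounded centered
vector. $\Box$

\st{Corollary 6.1.} {\it Suppose in addition that $\xi$ is strictly subgaussian, that
is, $\E e^{(\lambda,\xi)}\le e^{(Q\lambda,\lambda)/2}$ for all $\lambda$. Then for
$x>0$
\[
\tfrac12\exp\Bigl\{-K_d\Bigl(\sqrt{\overline\phi^{\,*}(x)}+d\Bigr)^2\Bigr\}
\le\sup_nU(S(n),x)\le\exp\bigl(-\overline\phi^{\,*}(x)\bigr),
\]
and $K_d$ is best possible in this class.}

\st{Proof.} Here $\phi_n\le\phi_Q$ and $\phi_n\to\phi_Q$, so $\overline\phi=\phi_Q$.
The upper bound is the one from \cite{OS}. The lower bound follows from the central
limit theorem and (5.3). Gaussian summands show that $K_d$ is best possible. $\Box$

\section{Concluding remarks.}

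\st{A. The loss is caused by convexity.}

\vspace{2mm}

From Definition 5.1,
\[
J_Q^*(\lambda)=\sup_z\Bigl[\sum_j|\lambda_j|\,|(z,q_j)|-|z|^2/2\Bigr]
=\phi_Q(\lambda).
\]
Thus $\phi_Q^*$ is the largest convex minorant of $J_Q$ on $R^d$. The constant $K_d$
is the largest ratio between the true Gaussian exponent and this minorant.

\st{B. The semidefinite relaxation.}

\vspace{2mm}

The value of (1.3) is $\delta^{-2}$. Its relaxation minimizes the trace of a positive
semidefinite matrix $X$ under the constraints $(Xv_j,v_j)\ge1$. By the minimax
theorem, the relaxed value is $R_2^{-2}$. So by Theorem 4.1 the worst ratio is exactly
\[
L_d=\frac1{2\sin^2(\pi/2d)},\qquad d\ge2,
\]
in every ambient dimension $m\ge2$. For real constraints of rank one, the planar
example of \cite{LSTZ} is therefore the worst one. We make no claim about complex
constraints or constraints of higher rank.

\st{C. Beyond moderate deviations.}

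\vspace{2mm}

For non-Gaussian sums with $r_n$ of order $\sqrt n$, the level sets of the rate
function need not be ellipsoids, and Theorem 3.1 does not apply to them. The relevant
covering result is then Ball's plank theorem for symmetric bodies \cite{Ball}. We have
not determined the exact loss in that range.

\begin{thebibliography}{99}

\bibitem{Ball} Ball K. The plank problem for symmetric bodies. Invent. Math. 104
(1991), 535--543.

\bibitem{Bang} Bang T. A solution of the ``plank problem''. Proc. Amer. Math. Soc. 2
(1951), 990--993.

\bibitem{Bo} Bogn\'ar N. On W. Fenchel's solution of the plank problem. Acta Math.
Acad. Sci. Hungar. 12 (1961), 269--270.

\bibitem{DZ} Dembo A., Zeitouni O. Large Deviations Techniques and Applications.
Second edition, Springer, 1998.

\bibitem{GKP} Glazyrin A., Karasev R., Polyanskii A. Covering by planks and avoiding
zeros of polynomials. Int. Math. Res. Not. (2023).

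\bibitem{GG} Goodman A.W., Goodman R.E. A circle covering theorem. Amer. Math. Monthly
52 (1945), 494--498.

\bibitem{JP} Jiang Z., Polyanskii A. Proof of L\'aszl\'o Fejes T\'oth's zone
conjecture. Geom. Funct. Anal. 27 (2017), 1367--1377.

\bibitem{KOS} Kozachenko Yu.V., Ostrovsky E., Sirota L. Relations between exponential
tails, moments and moment generating functions for random variables and vectors.
arXiv:1701.01901.

\bibitem{Ku} Kunisky D. A revision of Litvak's conjecture on Gaussian minima and a
volumetric zone conjecture. arXiv:2605.02023.

\bibitem{LSTZ} Luo Z.-Q., Sidiropoulos N.D., Tseng P., Zhang S. Approximation bounds
for quadratic optimization with homogeneous quadratic constraints. SIAM J. Optim. 18
(2007), 1--28.

\bibitem{OM} Ortega-Moreno O. An optimal plank theorem. Proc. Amer. Math. Soc. 149
(2021), 1225--1237.

\bibitem{OS} Ostrovsky E., Sirota L. Vector rearrangement invariant Banach spaces of
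random variables with exponential decreasing tails of distributions. arXiv preprint,
October 2015.

\bibitem{Po} Polyanskii A. A cap covering theorem. arXiv:2006.02192.

\end{thebibliography}

\end{document}
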